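\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Observability Determines the Symmetries of Deep Maxout Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the functional dimension of fully connected maxout networks of every depth, width and rank. It is often smaller than the number of parameters modulo the usual symmetries. The reason is that a maxout network contains a linear system, and the unobservable directions of this system generate continuous symmetries that can extend through all layers. If the layers before the last hidden layer have width at least two, then on an open set of parameters these symmetries and the usual ones generate the entire fiber of the realization map. Such an architecture of rank $K$ has identifiable parameters if and only if the hidden widths shrink by a factor of at most $K$ per layer and the last hidden layer is no wider than the output. We also characterize the architectures for which this description of the fiber holds almost everywhere, and obtain architectures of every depth in which almost every parameter is identifiable. Finally, the description holds with high probability for wide random networks of up to logarithmic depth.
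\end{abstract}

\section{Introduction}

The weights of a neural network are redundant coordinates for the function it computes. The redundancy is recorded by the fibers of the \emph{realization map} $\theta\mapsto f_\theta$. Each fiber is invariant under certain \emph{trivial symmetries}, such as relabeling and rescaling units, and a parameter is \emph{identifiable} if these symmetries exhaust its fiber. The infinitesimal counterpart is the \emph{functional dimension}, the largest rank of the Jacobian of $\theta\mapsto(f_\theta(x))_{x\in X}$ over finite input sets $X$. The first notion says which internal quantities of a network are properties of its function. The second says how many degrees of freedom the model has.

For ReLU networks, \citet{GM26} proved that the trivial symmetries are the only ones forced by the architecture. When the input and hidden widths are at least two, there is an open set of identifiable parameters, and the functional dimension is the expected one. With two or more hidden layers, this open set cannot have full measure, because dead neurons also occur on an open set.

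ReLU is a degenerate instance of the \emph{maxout} unit of \citet{G13}, which returns the largest of $K$ trainable affine functions. Every convex piecewise linear unit is of this form. For $K=2$, a maxout layer is precisely a ReLU layer with a trainable affine shortcut. One may therefore ask whether the picture for ReLU reflects a general property of piecewise linear networks:
\begin{quote}
\emph{Do maxout networks have the expected functional dimension? If not, which symmetries are missing from the count?}
\end{quote}
For tanh networks, generic parameters are identifiable \citep{F94}. Since a maxout unit has no off state, a second question is whether it can behave in the same way:
\begin{quote}
\emph{Can a deep maxout architecture be identifiable at almost every parameter?}
\end{quote}

We answer both questions. The starting point is to write each unit as the mean of its $K$ affine functions plus a remainder. The means pass information linearly from layer to layer. The resulting linear system is observed only through the comparisons made inside later units and through the output. A signal that escapes all of these observations can be added to a layer without changing the function. The main work is to show that, for many parameters and in some architectures for almost all of them, nothing else can be changed.

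\subsection{Our Contributions}

Consider a network of rank $K\ge2$ with input dimension $n_0$, hidden widths $n_1,\dots,n_L$ and $m$ outputs. Let $P$ be the number of parameters and $H$ the number of hidden units. The trivial symmetries form a group of dimension $2H$. Define
\begin{equation}\label{eq:rho}
\rho_L=\min\{n_L,m\},\qquad
\rho_\ell=\min\{n_\ell,\ (K-1)n_{\ell+1}+\rho_{\ell+1}\},\qquad
\Delta=\sum_{\ell=1}^L n_{\ell-1}(n_\ell-\rho_\ell).
\end{equation}

\begin{enumerate}
\item \textbf{A State-Space Framework:} In Section~\ref{sec:framework}, we attach to a generic parameter a $\Delta$-dimensional affine space of parameters with the same function, its \emph{shears}. We call a parameter \emph{rigid} if shears and trivial symmetries generate its whole fiber, with no genericity assumption on the other parameters in the fiber. We give a geometric condition that implies rigidity outside a proper algebraic set (Theorem~\ref{thm:rigid}).

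\item \textbf{An Exact Criterion for Identifiability:} If $n_0,\dots,n_{L-1}\ge2$, there is a nonempty open set of rigid parameters. Identifiable parameters then exist if and only if
\begin{equation}\label{eq:obs}
n_L\le m\qquad\text{and}\qquad n_\ell\le Kn_{\ell+1}\quad\text{for }1\le\ell<L
\end{equation}
(Theorem~\ref{thm:open}).

\item \textbf{Functional Dimension of Every Architecture:} The functional dimension is $P-2H-\Delta$ (Theorem~\ref{thm:dim}). There are no exceptional cases, and layers of width one are allowed.

\item \textbf{A Sharp Threshold for Almost Every Parameter:} Almost every parameter is rigid if and only if
\begin{equation}\label{eq:ae}
n_j\ge(K-1)\Bigl(1+\sum_{j<i<L}n_i\Bigr)\qquad\text{for }0\le j<L
\end{equation}
(Theorem~\ref{thm:ae}). Thus almost every parameter is identifiable exactly when both \eqref{eq:obs} and \eqref{eq:ae} hold. This happens at every depth.

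\item \textbf{Random Networks:} A Gaussian network with hidden widths of order $n$, at least $n$ inputs and depth at most $c\log n$ is rigid with probability at least $1-e^{-n^c}$ (Theorem~\ref{thm:random}). With one output, such a network is minimal, yet its fiber has dimension of order at least $n^2$ modulo the trivial symmetries.
\end{enumerate}

\subsection{Related Work}

\paragraph{Symmetries of Smooth Networks}
Identifiability for tanh networks goes back to \citet{S92} and \citet{F94}. \citet{VB21} relate fibers to affine symmetries of the activation function. For recent results on polynomial activations, see \citet{KMMM26}.

\paragraph{ReLU Networks}
\citet{RK20} and \citet{PL20} recover the order of the layers and the weights from the way in which breakpoint hypersurfaces bend at their intersections. \citet{GLMW25} study functional dimension, and \citet{GLR23} describe mechanisms for hidden symmetries and measure their frequency experimentally. Fibers of shallow and three-layer networks are studied by \citet{R26} and \citet{GGM26}, and \citet{ZB26} approach functional equivalence through many-valued logic.

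The closest work is that of \citet{GM26}. We use the bending argument, together with two of their ideas: requiring that \emph{connected} pieces of hypersurfaces intersect, and excluding nongeneric realizations by counting dimensions. Lemma~\ref{lem:chart} is a maxout version of the local structure described by \citet{M22}. The ReLU results do not cover our setting, since ReLU networks occupy a null set of maxout parameters. The arguments also change. Intersections between non-adjacent layers carry information, the hypersurfaces branch when $K\ge3$, and the dimension count must take place in a space of invariants because the expected dimension fails.

\paragraph{Maxout Networks}
The geometric theory of maxout networks has concentrated on linear regions and the associated polytopes \citep{MPCB14,TM21,MRZ22,BCLS25}. For one hidden layer, our shears reduce to the familiar freedom to move a linear function from one convex summand to another. We are not aware of an earlier determination of the dimension or the fibers of deep maxout networks.

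\paragraph{Linear Systems and Random Networks}
Markov parameters and observability matrices are standard objects of linear realization theory \citep{K63,DV98}. \citet{AS93} brought this viewpoint to the identifiability of recurrent networks. Our dimension argument uses the folding maps familiar from \citet{MPCB14} and \citet{T16}. For random networks, we adapt the local linearity estimates of \citet{ALS19} and \citet{BBC21}.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. We use the following facts about semialgebraic sets \citep{BCR98}. Sets defined by first-order formulas over $\R$ are semialgebraic. A semialgebraic set has the dimension of its Zariski closure. If all fibers of a semialgebraic surjection $S\to T$ have dimension at most $k$ (at least $k$), then $\dim S$ is at most (at least) $\dim T+k$.

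\paragraph{Maxout Networks}
Fix a rank $K\ge2$ and an architecture $(n_0,\dots,n_L,m)$ with $L\ge1$, and put $d=n_0$. Starting from $a^0=x$, the network computes
\[
y^\ell=W_\ell a^{\ell-1}+b_\ell\in(\R^K)^{n_\ell},\qquad
a^\ell_i=\max_{k\in[K]}y^\ell_{i,k},\qquad
f_\theta=W_{L+1}a^L+b_{L+1}.
\]
The parameter $\theta=(W_\ell,b_\ell)_\ell$ ranges over $\Theta=\R^P$. For a hidden unit $u=(\ell,i)$, we write $a_u$ for its activation and call $y_{u,1},\dots,y_{u,K}$ its \emph{features}. One unit is \emph{earlier} than another if its layer index is strictly smaller.

\paragraph{Ties and Walls}
Let $J_u(x)\subseteq[K]$ be the set of features of $u$ that attain the maximum at $x$, its \emph{winners}. The unit has a \emph{tie} at $x$ if $|J_u(x)|>1$, and the \emph{order} of $x$ is $\sum_u(|J_u(x)|-1)$. For $k\ne k'$, the \emph{wall} $\{k,k'\}$ of $u$ is the closed set
\[
\Gamma_{u,k,k'}=\{x\in\R^d\mid k,k'\in J_u(x)\}.
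\]
A point of order two is a \emph{triple point} if one unit has three winners there, and a \emph{crossing} if two units have two winners each. A \emph{breakpoint} of a function is a point near which it is not affine.

\paragraph{Symmetries, Dimension and Minimality}
The \emph{trivial symmetries} are generated by three operations:
\begin{enumerate}
\item \emph{permutations} of the units in a layer or of the features in a unit;
\item \emph{scalings}, which multiply all features of a unit by $\lambda>0$ and its outgoing weights by $\lambda^{-1}$;
\item \emph{translations}, which add a constant to all features of a unit and compensate in the biases of the next layer.
\end{enumerate}
A parameter $\theta$ is \emph{identifiable} if every $\eta\in\Theta$ with $f_\eta=f_\theta$ arises from $\theta$ by trivial symmetries. It is \emph{minimal} if $f_\theta$ cannot be realized after decreasing a hidden width. For finite $X\subset\R^d$, the evaluation map $\theta\mapsto f_\theta(X)$ is piecewise polynomial. The \emph{functional dimension} is the largest rank of its Jacobian, over all $X$ and all parameters near which it is smooth.

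\section{A State-Space Framework for Identifiability}\label{sec:framework}

We first define polynomial invariants of a parameter that determine its function, and we describe their fibers by linear algebra. We then use the geometry of the walls to show, under a suitable condition, that the function determines these invariants.

\subsection{Markov Data and Shears}

Let $V\subset\R^K$ be the space of vectors with coordinate sum zero. For a unit $u$, subtracting the mean of its features from each of them gives the vector $z_u\in V$ of \emph{centered features}. Put $h_u=\max_kz_{u,k}$. Then $h_u\ge0$, with equality if and only if $z_u=0$. A linear change of coordinates replaces $(W_\ell,b_\ell)$ by $(A_\ell,\alpha_\ell,B_\ell,\beta_\ell)$, where
\begin{equation}\label{eq:system}
a^\ell=A_\ell a^{\ell-1}+\alpha_\ell+h^\ell,\qquad
z^\ell=B_\ell a^{\ell-1}+\beta_\ell\in V^{n_\ell}.
\end{equation}
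Thus $A_\ell$ and $\alpha_\ell$ contain the mean weights and mean biases. We also put $h^0=x$, $z^{L+1}=f_\theta$ and $(B_{L+1},\beta_{L+1})=(W_{L+1},b_{L+1})$. Eliminating the activations gives
\begin{equation}\label{eq:markov}
z^\ell=c_\ell+\sum_{j=0}^{\ell-1}M_{\ell,j}h^j,\qquad
M_{\ell,j}=B_\ell A_{\ell-1}\cdots A_{j+1},\qquad
c_\ell=\beta_\ell+\sum_{j=1}^{\ell-1}M_{\ell,j}\alpha_j .
\end{equation}
We call $\Psi(\theta)=(M_{\ell,j},c_\ell)_{0\le j<\ell\le L+1}$ the \emph{Markov data}. By \eqref{eq:markov}, they determine all the functions $z^\ell$ and $h^\ell$, and in particular $f_\theta$. With
\[
\xi_\ell(x)=\bigl(1,x,h^1(x),\dots,h^{\ell-1}(x)\bigr),
\]
we write \eqref{eq:markov} as $z_{u,k}=R_{u,k}\,\xi_\ell$ and call the coefficient vectors $R_{u,k}$ the \emph{rows} of $u$. The output has rows in the same sense.

Translations fix $\Psi(\theta)$, and permutations relabel its entries. Scaling $u$ by $\lambda$ multiplies the rows of $u$ by $\lambda$ and divides the coefficient of $h_u$ in all later rows by $\lambda$. If every unit has a nonzero row, then the scalings act freely on $\Psi(\theta)$, as one sees from an earliest unit with $\lambda\neq1$.

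For $0\le j\le L$, stack the matrices $M_{\ell,j}$ with $\ell>j$ into the \emph{observability matrix} $O_j$. Then
\begin{equation}\label{eq:O}
O_L=B_{L+1},\qquad O_{\ell-1}=\begin{pmatrix}B_\ell\\ O_\ell A_\ell\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:rank}
For $\ell\in[L]$, we have $\rank O_\ell\le\rho_\ell$, with equality outside a proper algebraic subset of $\Theta$. Moreover, $\Delta=0$ if and only if \eqref{eq:obs} holds.
\end{lemma}
\begin{proof}
The claim for $O_L$ is clear. The map $O_{\ell-1}$ is obtained by applying $(B_\ell,A_\ell)$, which is an arbitrary linear map $\R^{n_{\ell-1}}\to V^{n_\ell}\oplus\R^{n_\ell}$, and then $\mathrm{id}\oplus O_\ell$. The latter depends only on later layers and has rank $(K-1)n_\ell+\rank O_\ell$. Downward induction proves the first claim. For the second, if $\rho_{\ell+1}=n_{\ell+1}$, then $\rho_\ell=\min\{n_\ell,Kn_{\ell+1}\}$.
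\end{proof}

Call $\theta$ \emph{normalized} if all $\alpha_\ell$ vanish. Proceeding from the first layer to the last, one sees that exactly one choice of translations normalizes a given parameter.

\begin{definition}
A \emph{shear} of a normalized parameter is obtained by replacing each $A_\ell$, $\ell\in[L]$, by $A_\ell+N_\ell$, where $O_\ell N_\ell=0$.
\end{definition}

In the original coordinates, a shear adds the $i$-th row of $N_\ell$ to all $K$ weight vectors of unit $(\ell,i)$. By Lemma~\ref{lem:rank}, the shears of a parameter form an affine space of dimension at least $\Delta$, and exactly $\Delta$ outside a proper algebraic set.

\begin{lemma}\label{lem:shear}
Two normalized parameters have the same Markov data if and only if one is a shear of the other. In particular, shears preserve the function.
\end{lemma}
\begin{proof}
For normalized parameters, the Markov data consist of the $\beta_\ell$ and of $O_0,\dots,O_L$. By \eqref{eq:O} and downward induction, $O'_j=O_j$ for all $j$ if and only if $B'_\ell=B_\ell$ for all $\ell\in[L+1]$ and $O_\ell A'_\ell=O_\ell A_\ell$ for all $\ell\in[L]$.
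\end{proof}

\begin{definition}
A parameter $\theta$ is \emph{rigid} if $f_\eta=f_\theta$ implies, for every $\eta\in\Theta$, that $\Psi(\eta)$ and $\Psi(\theta)$ agree up to permutations and scalings.
\end{definition}

By Lemma~\ref{lem:shear}, this says that the fiber of $\theta$ is obtained by normalizing, shearing and then applying a trivial symmetry.

\begin{prop}\label{prop:ident}
A parameter is identifiable if and only if it is rigid and $O_1,\dots,O_L$ are injective. In particular, no parameter is identifiable if \eqref{eq:obs} fails.
\end{prop}
\begin{proof}
Identifiable parameters are rigid, and a rigid parameter with no shear other than itself is identifiable. Suppose that $\theta$ is normalized and that $O_\ell N=0$ for some $N\ne0$. The number of nonzero entries of $A_\ell+tN$ is not constant in $t\in\R$, whereas trivial symmetries preserve the number of nonzero entries of $A_\ell$. Hence $\theta$ is not identifiable. The last claim follows from Lemma~\ref{lem:rank}.
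\end{proof}

\begin{example}
Let $m=1$, $n_L=2$ and $n_\ell=Kn_{\ell+1}$ for $1\le \ell<L$. Then $\rho_\ell=n_\ell-1$ for every $\ell\in[L]$, so every layer can be sheared. The matrices $W_2,\dots,W_L$ are square and generically invertible. A shear of the first layer therefore changes the activations of every hidden layer and disappears only at the output. For $K=2$ and the architecture $(2,4,2,1)$, we have $P-2H=35$ and $\Delta=6$.
\end{example}

\subsection{The Walls of a Generic Parameter}

A \emph{pattern} $s$ selects one feature $s_u$ of each unit. Replacing every maximum by the selected feature gives affine functions $z^s_{u,k}$ and $f^s$, the \emph{linearizations}. Let $D_u^s\in\R^m$ be the derivative of the linearized output with respect to an additive change in $h_u$. It depends on $s$ only through the layers after $u$. If $s'$ differs from $s$ only at $u$, then
\begin{equation}\label{eq:jump}
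f^{s'}-f^s=D_u^s\,\bigl(z^s_{u,s'_u}-z^s_{u,s_u}\bigr).
\end{equation}

\begin{definition}\label{def:generic}
Consider the following polynomials in the Markov data:
\begin{enumerate}
\item for each pattern $s$, the minors of the matrix whose rows are the coefficient vectors in $\R^{d+1}$ of all the functions $z^s_{u,k}-z^s_{u,k'}$;
\item the entries of all $D_u^s$, and the entries of the difference of the weight vectors of any two distinct features of one unit;
\item the minors of $O_1,\dots,O_L$.
\end{enumerate}
Discard those that vanish identically on $\Theta$. A parameter, or its Markov data, is \emph{generic} if none of the remaining polynomials vanishes.
\end{definition}

No polynomial of the second kind is discarded; for $D^s_u$, set all weights equal to one. The generic parameters form the complement of a proper algebraic set. They are preserved by trivial symmetries, which permute the listed polynomials up to nonzero factors.

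\begin{lemma}\label{lem:chart}
Let $\theta$ be generic, let $x\in\R^d$, and let $s$ be a pattern with $s_u\in J_u(x)$ for all $u$. Consider the functions $t_{u,k}=z_{u,k}-z_{u,s_u}$ with $k\in J_u(x)\setminus\{s_u\}$.
\begin{enumerate}
\item Their linearizations $t^s_{u,k}$ have linearly independent gradients.
\item The $t_{u,k}$ can be completed by affine functions to a piecewise linear chart around $x$.
\item The breakpoints of $f_\theta$ are exactly the points of positive order.
\end{enumerate}
\end{lemma}
\begin{proof}
All $t^s_{u,k}$ vanish at $x$, so their matrix of gradients has the same rank as their full coefficient matrix. By genericity, both ranks are the largest possible on $\Theta$. The biases of the unselected features allow us to prescribe the constant terms arbitrarily without changing the gradients. If the gradients were dependent, this would increase the rank of the coefficient matrix. This proves (1).

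Near $x$, we have $h_v=z_{v,s_v}+\max\{0,\ t_{v,k}:k\in J_v(x)\setminus\{s_v\}\}$. Hence $t_{u,k}-t^s_{u,k}$ is a linear combination of these maxima over earlier units $v$. The change from $(t^s_{u,k})$ to $(t_{u,k})$ is therefore triangular and is a piecewise linear homeomorphism. Together with (1), this proves (2).

At a point of order one, the right side of \eqref{eq:jump} is nonzero, so the point is a breakpoint. By (2), such points are dense among the points of positive order. Since the set of breakpoints is closed and contains no point of order zero, (3) follows.
\end{proof}

In this chart, the winners of each unit are determined by its own block of coordinates. We record three consequences.
\begin{itemize}
\item Given nonempty subsets $J'_u\subseteq J_u(x)$, the points near $x$ with exactly these winner sets form a nonempty set of dimension $d-\sum_u(|J'_u|-1)$.
\item A nonempty wall $\Gamma_{u,k,k'}$ is a $(d-1)$-dimensional piecewise linear manifold with boundary. Its interior is the set where $J_u=\{k,k'\}$.
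\item The complement of the breakpoints in a small ball around $x$ has $\prod_u|J_u(x)|$ components, which we call \emph{local regions}.
\end{itemize}

The next lemma does not require genericity.

\begin{lemma}\label{lem:indep}
Let $S\subseteq\R^d$ be nonempty and open, and let $\ell\in[L+1]$. Suppose that, for each unit $v$ before layer $\ell$, the set $S$ contains a breakpoint of $h_v$ at which no other unit before layer $\ell$ has a tie. Then the entries of $\xi_\ell$ are linearly independent functions on $S$.
\end{lemma}
\begin{proof}
Suppose that a vanishing linear combination involves some $h_v$, and choose $v$ in the latest possible layer. Near the given breakpoint of $h_v$, all other terms are affine, which is a contradiction. Hence the combination involves only $1$ and $x$, and it is trivial.
\end{proof}

\subsection{Recovering the Markov Data Among Generic Parameters}

The following condition adapts the connected intersection condition of \citet{GM26}. It has an additional part that ties together the different walls of one unit.

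\begin{definition}\label{def:linked}
A generic parameter is \emph{linked} if each unit $u$ has an open convex set $\Omega_u\subseteq\R^d$ such that the following hold.
\begin{enumerate}
\item No unit earlier than $u$ has a tie in $\Omega_u$. In particular, $z_u$ is affine there.
\item For each $k\in[K-1]$, some $x\in\Omega_u$ satisfies $\{1,k,k+1\}\subseteq J_u(x)$.
\item Let $C_{u,k}$ be the connected component of $\Gamma_{u,k,k+1}$ that contains the nonempty convex set $\Gamma_{u,k,k+1}\cap\Omega_u$. Then $C_{u,k}\cap C_{v,k'}\ne\emptyset$ for all $k,k'\in[K-1]$ whenever $u$ and $v$ lie in different layers.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:generic}
Let $\theta$ be linked and let $\eta$ be generic with $f_\eta=f_\theta$. Then $\Psi(\eta)$ and $\Psi(\theta)$ agree up to permutations and scalings.
\end{prop}
\begin{proof}
We mark the functions and rows of $\eta$ with primes. Let $E$ be the set of points of order at least three for $\theta$ or for $\eta$. It is a closed polyhedral set of dimension at most $d-3$. Outside $E$, points of order zero, points of order one, triple points and crossings have one, two, three and four local regions, respectively. Since the breakpoints depend only on the function, each point outside $E$ has the same type for $\theta$ and $\eta$.

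\medskip\noindent\textbf{Matching units.}
Let $C$ be a component of a wall of $\theta$, and let $C^*$ be its manifold interior with $E$ removed. Since $E$ has codimension at least two in $C$, the set $C^*$ is connected. Near each of its points, $C^*$ coincides with exactly one wall of $\eta$. This is clear at points of order one. At a crossing, the breakpoints form four half-hyperplanes, and for either parameter two of them belong to the same wall precisely when they do not bound a common local region. By connectedness, the wall of $\eta$ is the same along all of $C^*$.

Fix a unit $u$ of $\theta$. For $2\le k<K$, Lemma~\ref{lem:chart} gives a triple point in $\Omega_u\setminus E$ with $J_u=\{1,k,k+1\}$. The three walls of $\eta$ at this point belong to one unit. Consecutive triples share a pair, whose wall meets $\Omega_u$ in a convex set. Hence all these walls, and so all the sets $C^*_{u,k}$, belong to a single unit $\phi(u)$ of $\eta$. For $K=2$ there is only one wall, and it defines $\phi(u)$.

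\medskip\noindent\textbf{Matching layers.}
Let $v$ and $u$ lie in layers $\ell$ and $\ell+1$ of $\theta$. By Lemma~\ref{lem:chart}, the nonempty set $C_{u,1}\cap C_{v,1}$ contains a $(d-2)$-dimensional set of crossings, and hence a crossing outside $E$. Near it, the two tied differences satisfy
\[
t_u=t_u^s+w\max\{0,t_v\},\qquad t_v=t_v^s,
\]
where $w\neq0$ is an entry of a difference of weight vectors of $u$. The gradients of $t_u^s$ and $t_v^s$ are independent, so the wall of $u$ is not locally contained in a hyperplane. If $\phi(v)$ were not earlier than $\phi(u)$, then the features of $\phi(u)$ would be affine near this point and its wall would be flat. Hence $\phi(v)$ is earlier than $\phi(u)$. Applying this to a sequence with one unit from each layer shows that $\phi$ preserves layers.

\medskip
We now argue by induction on $\ell$. Suppose that, after permuting and scaling $\eta$, all rows before layer $\ell$ agree. Then $\xi'_\ell=\xi_\ell$. Let $u$ lie in layer $\ell\le L$, and abbreviate $z_k=z_{u,k}$ and $z'_k=z'_{\phi(u),k}$. All these functions are affine on $\Omega_u$.

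\medskip\noindent\textbf{Matching features.}
Let $\{i,j\}$ be a pair contained in one of the sets $\{1,k,k+1\}$. The part of its wall in $\Omega_u$ lies in a wall $\{i',j'\}$ of $\phi(u)$. By Lemma~\ref{lem:chart}(1), neither $z_i-z_j$ nor $z'_{i'}-z'_{j'}$ is constant on $\Omega_u$. There is therefore exactly one way to order $i',j'$ so that
\[
z'_{i'}-z'_{j'}=\lambda_{ij}(z_i-z_j)\quad\text{on }\Omega_u,\qquad\lambda_{ij}>0.
\]
At a triple point, these assignments agree with the matching of the three local regions, so they are consistent within each triple. Adding the three identities around a triple and using Lemma~\ref{lem:chart}(1) shows that its three factors are equal. Each further triple shares a pair with the preceding one and introduces one new feature. We thus obtain a map $\pi\colon[K]\to[K]$ and a single $\lambda>0$ with
\[
z'_{\pi(i)}-z'_{\pi(j)}=\lambda(z_i-z_j)\quad\text{on }\Omega_u\text{ for all }i,j\in[K].
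\]
Every feature of $u$ wins somewhere in $\Omega_u$, so by Lemma~\ref{lem:chart}(1) no two of them coincide on $\Omega_u$. Hence $\pi$ is a permutation, and we relabel so that it is the identity.

\medskip\noindent\textbf{Matching rows.}
Fix $k<K$, and put $t=z_{k+1}-z_k$ and $t'=z'_{k+1}-z'_k$. Both vanish on $C^*_{u,k}$. We claim that each point of $C^*_{u,k}$ has a neighborhood in $\R^d$ on which $t'$ is a constant multiple of $t$. If no earlier unit has a tie at the point, both functions are affine nearby, and the claim is clear. Otherwise the point is a crossing with an earlier unit $v$. The wall of $v$ is locally a hyperplane, and on each side of it $t$ and $t'$ are affine and hence proportional. The two factors agree, since both functions are continuous and $t$ does not vanish identically on this hyperplane.

The factor is locally constant on the connected set $C^*_{u,k}$ and equals $\lambda$ in $\Omega_u$. So $t'=\lambda t$ on an open set $S\supseteq C^*_{u,k}$. By Definition~\ref{def:linked}(3) and Lemma~\ref{lem:chart}, $S$ contains a crossing of $u$ with every earlier unit. Lemma~\ref{lem:indep} now gives
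\[
R'_{\phi(u),k+1}-R'_{\phi(u),k}=\lambda(R_{u,k+1}-R_{u,k}).
\]
The rows of a unit sum to zero, so the rows of $\phi(u)$ are $\lambda$ times those of $u$. In particular, $u$ and $\phi(u)$ have ties at the same points. Since $u$ has a tie at a point of order one, no other unit of $\theta$ has the same set of ties. Hence $\phi$ is injective, and therefore bijective, on layer $\ell$. Permuting and scaling this layer completes the induction step.

Finally, $\xi'_{L+1}=\xi_{L+1}$, and Lemma~\ref{lem:indep} with $S=\R^d$ shows that the output rows agree.
\end{proof}

\subsection{Excluding Nongeneric Realizations}

\begin{theorem}\label{thm:rigid}
Outside a proper algebraic subset of $\Theta$, every linked parameter is rigid.
\end{theorem}
\begin{proof}
The set $\mathcal M=\Psi(\Theta)$ is semialgebraic, and its Zariski closure is irreducible. Write $f_M$ for the function determined by $M\in\mathcal M$. Let $\mathcal G$ consist of the generic $M\in\mathcal M$ such that every generic $M'\in\mathcal M$ with $f_{M'}=f_M$ agrees with $M$ up to permutations and scalings. Let $\mathcal Y$ consist of the nongeneric $M'\in\mathcal M$ in which every unit has a nonzero row. Both sets are semialgebraic, and $\dim\mathcal Y<\dim\mathcal M$ by irreducibility. Consider
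\[
\mathcal R=\{(M,M')\in\mathcal G\times\mathcal Y\mid f_M=f_{M'}\},
\]
and let $\mathcal B$ be its projection to $\mathcal G$.

A fiber of $\mathcal R$ over $\mathcal Y$ lies in one orbit of the permutations and scalings, so it has dimension at most $H$. A fiber over $\mathcal B$ contains a free orbit of the scalings, so it has dimension at least $H$. Thus either $\mathcal B$ is empty, or
\[
\dim\mathcal B+H\le\dim\mathcal R\le\dim\mathcal Y+H.
\]
In both cases $\dim\mathcal B<\dim\mathcal M$. The preimage under $\Psi$ of the Zariski closure of $\mathcal B$ is therefore a proper algebraic subset of $\Theta$.

Let $\theta$ be linked and outside this subset, and let $f_\eta=f_\theta$. Proposition~\ref{prop:generic} gives $\Psi(\theta)\in\mathcal G\setminus\mathcal B$. If every unit of $\eta$ has a nonzero row, then $\eta$ must be generic, and we are done.

Otherwise, fix $0\ne\beta\in V$. For each unit of $\eta$ whose rows all vanish, add $\beta$ to its centered biases and subtract $\max_k\beta_k$ from its mean bias. No activation changes, and each modified unit acquires a nonzero row. By \eqref{eq:markov}, any other row changes only in its constant term, and only if it has a nonzero coefficient at a modified unit. So every unit now has a nonzero row. The features of a modified unit have equal weight vectors, so the new Markov data lie in $\mathcal Y$. This contradicts $\Psi(\theta)\notin\mathcal B$.
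\end{proof}

\section{Rigid Parameters in Most Architectures}\label{sec:open}

We now construct linked parameters. The mean weights can carry two input coordinates through all layers. If the centered features are small, the walls of a deep network are then close to the walls of a planar arrangement that we may choose freely.

\begin{lemma}\label{lem:construction}
If $n_0,\dots,n_{L-1}\ge2$, then there is a nonempty open set in $\Theta$ whose generic elements are all linked.
\end{lemma}
\begin{proof}
\textbf{A model unit.} On the plane with coordinates $(p,q)$, consider the features
\[
\varphi_1=p-\tfrac12q+1,\qquad\varphi_k=kp-\tfrac12k^2q\quad(2\le k\le K).
\]
For $2\le k<K$, the features $k$ and $k+1$ agree on the line $p=(k+\frac12)q$. On this line they exceed the other features of index at least two when $q>0$, and $\varphi_k-\varphi_1=\frac12k(k-1)q-1$. Hence the winners are exactly $\{1,k,k+1\}$ at $q=2/(k(k-1))$, and exactly $\{k,k+1\}$ for larger $q$. On the line $p=\frac32q+1$, the winners are exactly $\{1,2\}$ when $q>1$. The box $Q=(-3K,3K)\times(-3,3)$ contains the triple points and the points with $q=2$ on all $K-1$ lines. The gradients of the $\varphi_k$ lie on a parabola, so any three are affinely independent. The triple points therefore persist under small affine perturbations of the features.

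\medskip\noindent\textbf{A planar arrangement.}
Choose pairwise nonparallel unit vectors $e_u\in\R^2$, one for each hidden unit, with unit normals $e_u^\perp$. For $X\in\R^2$, give $u$ the model features in the coordinates
\[
p=\delta^{-2}\inner{e_u^\perp,X},\qquad q=\delta^{-1}\bigl(1+\inner{e_u,X}\bigr).
\]
Let $Q_u$ be the corresponding box, and let $I_{u,k}$ be the segment $2\le q\le2/\delta$ of the wall $\{k,k+1\}$. As $\delta\to0$, the box $Q_u$ shrinks to $-e_u$, and $I_{u,k}$ converges to the diameter $[-e_u,e_u]$. On $\overline{Q_u}$, the coordinates of any other unit satisfy $|p|\asymp\delta^{-2}$ and $|q|=O(\delta^{-1})$, so that unit has the unique winner $1$ or $K$. Fix $\delta$ so small that this holds and that segments of different units cross at interior points.

\medskip\noindent\textbf{The network.}
Set $\alpha_\ell=0$ and $A_L=0$. For $\ell<L$, let $A_\ell$ copy the first two coordinates and be zero otherwise. For $u$ in layer $\ell$, let $z_u$ be $\varepsilon$ times the centered model features of $u$, evaluated at the first two coordinates of $a^{\ell-1}$. By \eqref{eq:system}, as $\varepsilon\to0$, every linearization $z_u^s/\varepsilon$ converges to the centered model features evaluated at $(x_1,x_2)$. Taking $\varepsilon$ small and then a small neighborhood in $\Theta$, we obtain an open set on which all $z_u/\varepsilon$ are as close to the model as we wish. This holds both uniformly on a given bounded set and for the gradients of all affine pieces.

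Put $\Omega_u=Q_u\times(-1,1)^{d-2}$. Then condition (1) of Definition~\ref{def:linked} holds. So does condition (2), because $z_u/\varepsilon$ is affine on $\Omega_u$ and close to the model. For condition (3), work in the plane $x_3=\dots=x_d=0$ and take thin rectangles around the segments $I_{u,k}$, chosen before $\varepsilon$. In the rectangle around $I_{u,k}$, the features $k$ and $k+1$ exceed all others. Their difference is strictly monotone across the rectangle and has opposite signs on its long sides. Its zero set is therefore an arc that joins the short sides and starts in $Q_u$. This arc lies in $C_{u,k}$. Rectangles of different units cross, so their arcs intersect.
\end{proof}

\begin{theorem}\label{thm:open}
Let $n_0,\dots,n_{L-1}\ge2$. Then there is a nonempty open set of generic rigid parameters. Moreover, the following are equivalent:
\begin{enumerate}
\item some parameter is identifiable;
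\item there is a nonempty open set of identifiable parameters;
\item $n_L\le m$, and $n_\ell\le Kn_{\ell+1}$ for $1\le\ell<L$.
\end{enumerate}
\end{theorem}
\begin{proof}
From the open set in Lemma~\ref{lem:construction}, remove the nongeneric parameters and the algebraic set of Theorem~\ref{thm:rigid}. What remains is nonempty and open, and consists of rigid parameters. If (3) holds, their observability matrices are injective by Lemma~\ref{lem:rank}, so Proposition~\ref{prop:ident} gives (2). Clearly (2) implies (1), and (1) implies (3) by the same proposition.
\end{proof}

\section{Functional Dimension of Every Architecture}\label{sec:dim}

Behind a layer of width one, the walls of a generic parameter cannot cross each other. To compute the dimension in all cases, we replace crossings by many separate points on the same wall, produced by folding a single coordinate.

\begin{lemma}\label{lem:fold}
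Every architecture has a generic parameter with the following property. For each unit $u$, say in layer $\ell$, and each $k\in[K-1]$, there is a finite set $X_{u,k}\subseteq\Gamma_{u,k,k+1}$ of points of order one such that:
\begin{enumerate}
\item the vectors $\xi_\ell(x)$, $x\in X_{u,k}$, span a linear hyperplane;
\item one can choose a point in each of $X_{u,1},\dots,X_{u,K-1}$ so that each unit other than $u$ has the same winner at all chosen points.
\end{enumerate}
These properties persist for nearby parameters after a small displacement of the points that does not change their winner sets.
\end{lemma}
\begin{proof}
For $n\ge1$, put $\zeta_{n,i}=i/(n+1)$. Let $T_n$ be the continuous piecewise affine function with breakpoints $\zeta_{n,1},\dots,\zeta_{n,n}$ that takes the values $0,1,0,\dots$ at $\zeta_{n,0},\dots,\zeta_{n,n+1}$. It has the form
\[
T_n(p)=\mu p+\mu'+\sum_{i=1}^n\omega_i|p-\zeta_{n,i}|,\qquad\omega_i\ne0.
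\]
Put $p_0=x_1$ and $p_\ell=T_{n_\ell}(p_{\ell-1})$. Choose equally spaced numbers $-1=\gamma_1<\dots<\gamma_K=1$. Suppose that $p_{\ell-1}$ is an affine function of $a^{\ell-1}$, and give unit $u=(\ell,i)$ the centered features
\[
z_{u,k}=\gamma_k(p_{\ell-1}-\zeta_u),\qquad\zeta_u=\zeta_{n_\ell,i}.
\]
Then $h_u=|p_{\ell-1}-\zeta_u|$. Give the first unit the mean $(\mu/\omega_1)p_{\ell-1}$ and the others the mean zero. Then $p_\ell=\mu'+\sum_i\omega_ia^\ell_i$ is affine in $a^\ell$, and the construction continues.

Let $X_u$ be the finite set of points in $[0,1]\times\{0,1\}^{d-1}$ with $p_{\ell-1}=\zeta_u$. Each $T_n$ maps $0$, $1$ and its breakpoints into $\{0,1\}$. Hence no unit other than $u$ has a tie on $X_u$, and $\partial p_{\ell-1}/\partial x_1\neq0$ there. In particular, the entries of each $\xi_\ell$ are linearly independent by Lemma~\ref{lem:indep}.

We show that $\xi_\ell(X_u)$ spans a hyperplane. It suffices to show that a linear combination $F$ of the entries of $\xi_\ell$ that vanishes on $X_u$ is a multiple of $p_{\ell-1}-\zeta_u$. The coefficients of $x_2,\dots,x_d$ in $F$ vanish, which settles the case $\ell=1$. For $\ell\ge2$, write
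\[
F=F_1(p_0)+\dots+F_{\ell-1}(p_{\ell-2}),
\]
where $F_j$ is continuous and piecewise affine with breakpoints among those of $T_{n_j}$. Fix a value $\bar p\in(0,1)$ of $p_1$ that occurs on $X_u$. It has one preimage in the interior of each of the $n_1+1$ pieces of $T_{n_1}$, and all these preimages occur on $X_u$. Hence $F_1$ takes a common value at them. Subtract this value from $F_1$, together with the multiple of $T_{n_1}-\bar p$ that cancels the first piece. The remainder vanishes at an endpoint and an interior point of the second piece, hence on that piece, and so on. Thus $F_1(p_0)$ is an affine function of $p_1$ and can be absorbed into the next term. Repeating this shows that $F$ is an affine function of $p_{\ell-1}$, and it vanishes at $\zeta_u$.

Now subtract $\varepsilon\gamma_k^2$ from the bias of feature $k$ in every unit, and keep writing $p_{\ell-1}$ for the same affine function of $a^{\ell-1}$. The winners of $u$ are exactly $\{k,k+1\}$ where
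\[
p_{\ell-1}-\zeta_u=\varepsilon(\gamma_k+\gamma_{k+1}).
\]
For small $\varepsilon>0$, we obtain $X_{u,k}$ by moving the points of $X_u$ slightly in the direction of $x_1$. The other units keep their winners, which gives (2). The dimension of the span in (1) cannot drop under a small perturbation. It cannot increase either, since the span is annihilated by $R_{u,k+1}-R_{u,k}\ne0$.

At each point of $X_{u,k}$, the tied difference has nonzero gradient and all other comparisons with the winners are strict. The same reasoning therefore applies to any further small change of the parameter. In particular, the parameter can be made generic.
\end{proof}

\begin{theorem}\label{thm:dim}
For every architecture $(n_0,\dots,n_L,m)$ and every rank $K\ge2$, the functional dimension is
\[
P-2H-\sum_{\ell=1}^Ln_{\ell-1}(n_\ell-\rho_\ell).
\]
\end{theorem}
\begin{proof}
For generic $\theta$, let $\mathcal S(\theta)$ be the set of parameters whose Markov data are a scaling of $\Psi(\theta)$. By Lemmas~\ref{lem:rank} and~\ref{lem:shear}, it is parametrized injectively by scalings, translations and shears. So it has local dimension $2H+\Delta$ everywhere. The largest rank of an evaluation map is attained on an open set, and hence near some generic $\theta$. The map is constant on $\mathcal S(\theta)$, so its rank is at most $P-2H-\Delta$.

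For the lower bound, start with the parameter of Lemma~\ref{lem:fold}. Each point of each $X_{u,k}$ has two adjacent patterns. Choose a finite set $X$ of points of order zero that contains $d+1$ affinely independent points with each of these patterns. By Lemma~\ref{lem:indep}, we may also assume that $\xi_{L+1}(X)$ spans the whole space. Let $U$ be a small ball of generic parameters on which these properties, the patterns on $X$, and the conclusions of Lemma~\ref{lem:fold} persist. On $U$, evaluation on $X$ is polynomial. It suffices to show that $\theta,\eta\in U$ and $f_\eta(X)=f_\theta(X)$ imply $\eta\in\mathcal S(\theta)$. The fibers in $U$ then have dimension at most $2H+\Delta$, so the rank is at least $P-2H-\Delta$ somewhere.

By the choice of $X$, the linearizations $f^s$ of $\theta$ and $\eta$ agree for all the adjacent patterns. Suppose that, after scaling $\eta$, the rows before layer $\ell$ agree. Let $u$ lie in layer $\ell$, put $t_k=z_{u,k+1}-z_{u,k}$, and use primes for $\eta$. Let $x$ belong to the set $X_{u,k}$ of $\theta$, with adjacent pattern $s$. By \eqref{eq:jump},
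\[
(D')_u^s\,(t'_k)^s=D_u^s\,t_k^s,
\]
and the two vectors are nonzero. Evaluating at $x$ gives $(R'_{u,k+1}-R'_{u,k})\,\xi_\ell(x)=0$. By Lemma~\ref{lem:fold}(1),
\[
R'_{u,k+1}-R'_{u,k}=\lambda_k(R_{u,k+1}-R_{u,k})
\]
for some $\lambda_k$. We have $\lambda_k>0$, because the entries of the weight differences have constant nonzero signs on $U$ and scalings preserve these signs. It follows that $\lambda_k(D')^s_u=D^s_u$. By Lemma~\ref{lem:fold}(2), the same two vectors can be used for all $k$, so $\lambda_k$ does not depend on $k$. Scaling $u$ thus makes its rows agree. By induction all hidden rows agree, and then the output rows agree because $\xi_{L+1}(X)$ spans.
\end{proof}

\section{Measure of the Rigid Set}\label{sec:measure}

We next ask how much of the parameter space is rigid. Both results of this section use points at which all features of a unit tie.

\begin{lemma}\label{lem:fulltie}
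Let $\theta$ be generic. Suppose that there are nonempty connected sets $Z_u\subseteq\{z_u=0\}$ with $Z_u\cap Z_v\ne\emptyset$ whenever $u$ and $v$ lie in different layers. Then $\theta$ is linked.
\end{lemma}
\begin{proof}
Enlarge $Z_u$ to a component of $\{z_u=0\}$. By Lemma~\ref{lem:chart}, it contains a point at which no other unit has a tie. Let $\Omega_u$ be a small ball around this point. Conditions (1) and (2) of Definition~\ref{def:linked} hold. Every wall of $u$ contains $Z_u$, so $Z_u\subseteq C_{u,k}$ for all $k$, which gives (3).
\end{proof}

\subsection{Almost Every Parameter}

\begin{theorem}\label{thm:ae}
If \eqref{eq:ae} holds, then every parameter outside a proper algebraic set is rigid. If \eqref{eq:ae} fails, then there is a nonempty open set of parameters that are not rigid.
\end{theorem}
\begin{proof}
Let $\nu_j$ be the right side of \eqref{eq:ae}. Then $\nu_{L-1}=K-1$, and $\nu_{i-1}=(K-1)n_i+\nu_i$ for $1\le i<L$.

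\medskip\noindent\textbf{Sufficiency.}
Suppose that $n_j\ge\nu_j$ for all $j<L$. For a unit $u$ in layer $L$, let $M_{u,0}$ be its block of $M_{L,0}$, and consider
\[
x\mapsto(M_{1,0}x,\dots,M_{L-1,0}x,M_{u,0}x)\in V^{n_1+\dots+n_{L-1}+1}.
\]
This map is surjective for some parameter. Indeed, for $i<L$, let $A_i$ copy the first $\nu_i$ coordinates, and let $B_i$ map the coordinates $\nu_i+1,\dots,\nu_{i-1}$ isomorphically onto $V^{n_i}$. Let $u$ read the first $K-1$ coordinates in the same way. The blocks then read disjoint sets of input coordinates. Consequently, the map is surjective for all $u$ outside a proper algebraic subset of $\Theta$.

Complete it to a linear coordinate system on $\R^d$. By \eqref{eq:markov}, $z^\ell-M_{\ell,0}x$ is a continuous function of $z^1,\dots,z^{\ell-1}$. Hence $(z^1,\dots,z^{L-1},z_u)$, with the same additional coordinates, is a homeomorphism of $\R^d$ onto a vector space. The sets $\{z_v=0\}$, for $v=u$ or $v$ before layer $L$, correspond to linear subspaces. They are therefore connected and have a common point. Lemma~\ref{lem:fulltie} and Theorem~\ref{thm:rigid} give the claim.

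\medskip\noindent\textbf{Necessity.}
Let $j<L$ be the largest index with $n_j<\nu_j$. Treat $a=a^j$ as a free variable in $\R^{n_j}$, and set all later biases to zero. For $i=j,\dots,L-1$, we construct linear forms $g,p_1,\dots,p_{\nu_i-1}$ in $a^i$ such that $g\ge0$ for all $a$, and such that all the forms vanish together only at $a=0$.

For $i=j$, take $g=0$ and let the $p_k$ be the coordinates, padded with zeros. To pass from $i-1$ to $i$, use the last $(K-1)n_i$ forms $p_k$ as coordinates of $z^i\in V^{n_i}$. Choose $A_i$ so that the first $\nu_i-1$ entries of $A_ia^{i-1}$ are the remaining forms $p_k$, and so that all its entries sum to $g$. This is possible because $n_i\ge\nu_i$. As new forms, take the sum of the entries of $a^i$ and its first $\nu_i-1$ entries. The sum equals $g+\sum_vh_v$, where $v$ ranges over layer $i$. It is nonnegative and vanishes only if $g=0$ and $z^i=0$. In that case the new $p_k$ equal the remaining old ones. This completes the step.

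Give one unit $u$ of layer $L$ the $K$ features
\[
0,\quad g+p_1,\quad\dots,\quad g+p_{K-2},\quad g-\sum_{k=1}^{K-2}p_k.
\]
Then $F(a)=\max_{k\ge2}(y_{u,k}-y_{u,1})$ is positive on the unit sphere. This remains true for nearby weights, and then $F\ge0$ everywhere by homogeneity. Biases in $(-1,1)$ change $F$ by at most a constant, uniformly in $a$ and in these weights. Lowering the bias of feature $1$ by more than this constant gives a nonempty open set of parameters for which this feature never wins.

Take a generic parameter in this set. Lowering the bias further gives infinitely many distinct Markov data with the same function and the same matrices $M_{\ell,j}$. If the parameter were rigid, two of them would differ by a scaling alone, since there are finitely many permutations. But a scaling that fixes all $B_\ell$ is trivial, as one sees from an earliest scaled unit. Hence the parameter is not rigid.
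\end{proof}

Combining this with Lemma~\ref{lem:rank} and Proposition~\ref{prop:ident} answers the second question of the introduction.

\begin{corollary}
Almost every parameter is identifiable if and only if both \eqref{eq:obs} and \eqref{eq:ae} hold.
\end{corollary}

For example, let $n_j=K^{L-j}m$ for $0\le j\le L$. Then \eqref{eq:obs} holds with equality, and the right side of \eqref{eq:ae} is $n_j-Km+K-1<n_j$. So there are such architectures for every depth, rank and output dimension.

\subsection{Random Networks}

Deep networks of constant width do not satisfy \eqref{eq:ae}. The next theorem shows that, when they are wide, the parameters that fail to be rigid are rare.

\begin{theorem}\label{thm:random}
Fix $K\ge2$, $\Lambda\ge1$ and $\sigma_w,\sigma_b>0$. There is $c>0$ such that the following holds for all sufficiently large $n$. Let $n_0\ge n$, let $n\le n_\ell\le\Lambda n$ for $\ell\in[L]$, and let $L\le c\log n$. Draw all parameters independently, the entries of $W_\ell$ from $N(0,\sigma_w^2/n_{\ell-1})$ and the biases from $N(0,\sigma_b^2)$. Then $\theta$ is rigid with probability at least $1-e^{-n^c}$.
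\end{theorem}
\begin{proof}
Put $\tau=n^{1/100}$. The letter $C$ denotes constants that depend only on $K,\Lambda,\sigma_w,\sigma_b$. We take $c$ so small that each factor $C^L$ below is at most $\tau$. For a pattern $s'$, let $W^{s'}_\ell$ consist of the selected rows of $W_\ell$, and put $\Pi^{s'}_{\ell,j}=W^{s'}_\ell\cdots W^{s'}_{j+1}$. Let $s$ be the pattern of winners at $x=0$, which is almost surely unique.

\medskip\noindent\textbf{Estimates at the origin.}
Except with probability $2Le^{-n}$, we have $\|W_\ell\|\le C$ and $\|b_\ell\|\le C\sqrt n$ for all $\ell\in[L]$. Then $\|\Pi^{s'}_{\ell,j}\|\le C^L$ for all patterns, and $\|a^\ell(0)\|\le C^L\sqrt n$.

Consider a feature $y$ in layer $\ell$ with weight vector $w$. Its gradient at the origin is $g=(\Pi^s_{\ell-1,0})^\top w$. Put $\kappa_\ell=\sigma_w\|\Pi^s_{\ell-1,0}\|_F/\sqrt{n_{\ell-1}}$. We claim that
\begin{equation}\label{eq:est}
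|y(0)|\le\tau^2,\qquad
\|w^\top\Pi^s_{\ell-1,j}\|_\infty\le\frac{\tau^2}{\sqrt n},\qquad
\bigl|\|g\|-\kappa_\ell\bigr|\le\frac{\tau^2}{\sqrt n},\qquad
|\inner{g,g'}|\le\frac{\tau^2}{\sqrt n}
\end{equation}
for $1\le j<\ell$ and for the gradient $g'$ of any other feature in layers $1,\dots,\ell$.

To see this, condition on the earlier layers, and for the last bound also on the weights of the other feature, assuming the norm bounds for them. The vector $w$ and the bias of $y$ are independent of these. Then $y(0)$ is a centered Gaussian with standard deviation at most $\tau$. The entries in the second bound and the inner product in the fourth are centered Gaussians with standard deviation at most $\tau/\sqrt n$. Finally, $\|g\|$ is a $(\tau/\sqrt n)$-Lipschitz function of a standard Gaussian vector, with root mean square $\kappa_\ell$. By Gaussian concentration, each scalar bound fails with probability at most $2e^{-\tau^2/8}$, and there are polynomially many in $n$.

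The rows of $\Pi^s_{\ell,0}$ are gradients of features in layer $\ell$. Hence $\kappa_1=\sigma_w$ and $\kappa_{\ell+1}\ge\sigma_w(\kappa_\ell-\tau^2/\sqrt n)$. By induction, $\kappa_\ell\ge(\sigma_w/2)^\ell\ge1/\tau$ for all $\ell\in[L]$.

Conditionally on the weights and the earlier layers, the biases give each unit, independently, probability at most $Cn^{-1/3}$ of having two features within $n^{-1/3}$ of each other at the origin. By Chernoff's bound, every layer has at most $Cn^{2/3}$ such units, except with probability $Le^{-n^{2/3}}$. For small $c$, all these events hold with probability at least $1-e^{-n^c}$, and we assume them from now on.

\medskip\noindent\textbf{Features are almost affine.}
For $\|x\|\le\tau^4$, we have $\|y^\ell(x)-y^\ell(0)\|\le\tau^5$. So at most $4\tau^{10}n^{2/3}$ features in a layer move by $\frac12n^{-1/3}$ or more. Any pattern $s'$ of winners at $x$ therefore differs from $s$ in at most $\tau^{12}n^{2/3}$ units per layer. We telescope:
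\[
w^\top\bigl(\Pi^{s'}_{\ell-1,0}-\Pi^s_{\ell-1,0}\bigr)
=\sum_{j=1}^{\ell-1}w^\top\Pi^s_{\ell-1,j}\,\bigl(W_j^{s'}-W_j^s\bigr)\,\Pi^{s'}_{j-1,0}.
\]
The middle factor has at most $\tau^{12}n^{2/3}$ nonzero rows. By \eqref{eq:est}, the sum has norm at most
\[
C^L\cdot\tau^2n^{-1/2}\cdot\tau^6n^{1/3}\le\tau^9n^{-1/6}.
\]
Thus, on the ball of radius $\tau^4$, the function $y/\kappa_\ell$ differs from its linearization at the origin by an $n^{-1/15}$-Lipschitz function.

\medskip\noindent\textbf{Producing ties.}
For $u$ in layer $\ell$, put $F_u=y_u/\kappa_\ell\colon\R^d\to\R^K$. Let $F$ be one such map, or a pair $(F_u,F_v)$ with $u\neq v$, and let $G$ be its Jacobian at the origin. By \eqref{eq:est}, we have $GG^\top=I+o(1)$ and $\|F(0)\|\le\sqrt{2K}\,\tau^3$. Let $\mathbb B$ be the closed ball of radius $10\sqrt K\,\tau^3$ around the origin. For $x\in\mathbb B$, the map
\[
t\mapsto t-F(x+G^\top t)
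\]
is $\frac12$-Lipschitz on $\{\|t\|\le\tau^4/4\}$. It maps this ball into itself, because $\|F(x)\|=O(\tau^3)$. Its unique fixed point $t(x)$ is continuous in $x$ and satisfies $\|t(x)\|\le2\|F(x)\|$. Hence $x\mapsto x+G^\top t(x)$ maps $\mathbb B$ continuously into $\{F=0\}$ and fixes the zeros of $F$ in $\mathbb B$.

For $F=F_u$, let $Z_u$ be the image of this map. It is connected, lies in $\{z_u=0\}$, and contains every zero of $F_u$ in $\mathbb B$. For $F=(F_u,F_v)$, the image of the origin is a common zero of norm at most $4\sqrt{2K}\,\tau^3$, so it lies in $Z_u\cap Z_v$. Almost surely, $\theta$ is generic and avoids the algebraic set of Theorem~\ref{thm:rigid}. That theorem and Lemma~\ref{lem:fulltie} complete the proof.
\end{proof}

\citet{GM26} construct an open set of minimal ReLU parameters with a two-dimensional family of nontrivial symmetries. For maxout networks with one output, a much larger redundancy is typical.

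\begin{corollary}
In Theorem~\ref{thm:random}, let $m=1$. With probability at least $1-e^{-n^c}$, the parameter is minimal, and its fiber has dimension exactly $2H+\Delta$, where $\Delta\ge n(n-1)$.
\end{corollary}
\begin{proof}
Let $\theta$ be generic and rigid. Its fiber is the union of finitely many permuted copies of the set $\mathcal S(\theta)$ in the proof of Theorem~\ref{thm:dim}, so it has dimension $2H+\Delta$. Since $\rho_L=1$, we have $\Delta\ge n_{L-1}(n_L-1)$. Every parameter in the fiber is generic. A narrower network computing $f_\theta$, padded with zero units, would be a nongeneric parameter in the fiber. Hence $\theta$ is minimal.
\end{proof}

\section{Open Questions}

\begin{enumerate}
\item \textbf{Rigidity with Narrow Layers:} Theorems~\ref{thm:dim} and~\ref{thm:ae} allow all widths, but Theorem~\ref{thm:open} assumes $n_0,\dots,n_{L-1}\ge2$. Without this assumption, \eqref{eq:obs} is still necessary for the existence of identifiable parameters. We do not know whether it is sufficient.

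\item \textbf{Parameters That Are Not Linked:} When some walls do not meet, the proof of Proposition~\ref{prop:generic} reveals only part of the Markov data. Which patterns of intersections allow the rest to be recovered from the product structure in \eqref{eq:markov}?

\item \textbf{The Critical Depth:} Theorem~\ref{thm:random} reaches depth $c\log n$. At which depth does a random maxout network stop being rigid, and how does this depend on the rank?
\end{enumerate}

\end{document}
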